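# AN ELEMENTARY PROOF OF QUADRATIC CONVERGENCE OF THE RIEMANNIAN NEWTON METHOD FOR THE MULTIVARIATE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** L.-H. Zhang proved that the Riemannian Newton method for the multivariate eigenvalue problem (MEP) converges locally and at least quadratically to any solution at which an associated saddle-point matrix is nonsingular. We give a short proof that uses only linear algebra. The unnormalized Newton iterate solves a linear system, the solution of the MEP satisfies the same system up to an explicit quadratic residual, and normalization does not increase the error. One explicit constant controls both the neighborhood and the rate. We also verify the nonsingularity condition directly at global maximizers when the matrix is nonnegative irreducible, or when there are two blocks and zero is a simple eigenvalue of the shifted matrix. An example shows that convergence need not be faster than quadratic.

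**Key words.** multivariate eigenvalue problem, maximal correlation, Riemannian Newton method, Rayleigh quotient iteration, quadratic convergence

**AMS subject classifications.** 62H20, 65F15, 65K05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, let $n=n_1+\dots+n_m$ with positive integers $n_i$, and split each $x\in\mathbb R^n$ into blocks $x_i\in\mathbb R^{n_i}$. Put

$$\mathcal M:=\{x\in\mathbb R^n : \|x_i\|=1,\ i=1,\dots,m\}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The multivariate eigenvalue problem (MEP) asks for $x\in\mathcal M$ and real numbers $\lambda_1,\dots,\lambda_m$ such that

$$Ax=\Lambda x,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}. \tag{1.1}$$

These are the Lagrange equations of the maximal correlation problem (MCP), which is to maximize $r(x):=x^\top Ax$ over $\mathcal M$; see [3] for the statistical background.

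Zhang [12] applied the Riemannian Newton method to (1.1). His main convergence result [12, Theorem 3.3] gives local quadratic convergence to a solution $x^*$ when a saddle-point matrix $G_{x^*}$ is nonsingular. The proof computes the Riemannian Hessian, shows that its invertibility is equivalent to that of $G_{x^*}$, and then invokes the general theorem [1, Theorem 6.3.2].

Proofs of the general theorem work in charts [1, Theorem 6.3.2 and section 6.3.1] or use parallel translation [10]. The shortest one we know is due to Sprecher [11]. It rests on two lemmas, a Taylor estimate for the cost function composed with a retraction and a distance estimate for retractions. To apply it to the MEP, one must also identify the Hessian of this composition and relate it to $G_{x^*}$. Another approach views the iteration as a Newton step for the Lagrange equations followed by a projection [2, 8]. All of these works treat problems much more general than (1.1).

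In this paper we prove Zhang's theorem by substituting $x^*$ into the linear system that defines the next iterate. The proof involves no derivative, Taylor expansion, or geometric concept, and it cites no convergence theorem. It also supplies a radius and a rate constant, which [12] leaves unspecified. As in [12], the theorem covers the Rayleigh quotient form of the iteration at points where that form is defined.

The ingredients have classical precedents. Bordered systems for the case $m=1$, and the use of the exact quadratic remainder of the eigenvalue equations, appear in the work of Peters and Wilkinson [9] and Dongarra, Moler, and Wilkinson [4]. For tensor eigenpairs on one sphere, Jaffe, Weiss, and Nadler [6] compare the exact and linearized correction equations and then estimate the effect of normalization. Our contribution is to arrange these ideas so that the result for the MEP follows from one identity.

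Section 2 fixes the notation and states the method. Section 3 contains the convergence proof, its application to global maximizers, and two further observations. Section 4 concludes.

## 2. Preliminaries

For $x\in\mathcal M$, define

$$X:=\begin{bmatrix}x_1&&\\&\ddots&\\&&x_m\end{bmatrix}\in\mathbb R^{n\times m},\qquad P_x:=I-XX^\top,\qquad \lambda(x):=X^\top Ax\in\mathbb R^m.$$

Let $\Lambda(x)$ be the matrix in (1.1) built from $\lambda(x)$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. The columns of $X$ are orthonormal, $X^\top x=\mathbf 1$, and $\ker P_x=\operatorname{range}X$. For $\mu\in\mathbb R^m$ and $D=\operatorname{diag}\{\mu_1I^{[n_1]},\dots,\mu_mI^{[n_m]}\}$, we have

$$Dx=X\mu,\qquad X^\top Dx=\mu. \tag{2.1}$$

In particular, $(A-\Lambda(x))x=P_xAx$, and $x$ solves the MEP exactly when this vector vanishes.

One step $x\mapsto x^+$ of the method is as follows [12, Algorithm 3]. We omit the stopping test.

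> **Algorithm 1: Riemannian Newton step for the MEP.**
>
> 1. Find $N\in\mathbb R^n$ such that
> $$P_x(A-\Lambda(x))P_xN=-(A-\Lambda(x))x,\qquad X^\top N=0. \tag{2.2}$$
> 2. Put $y=x+N$ and $x_i^+=y_i/\|y_i\|$ for $i=1,\dots,m$.

The saddle-point matrix of [12] is

$$G_x:=\begin{bmatrix}A-\Lambda(x)&-X\\-X^\top&0\end{bmatrix}.$$

## 3. Convergence of the Riemannian Newton method

### 3.1. The Newton step as a linear system

The condition $X^\top N=0$ gives $P_xN=N$, and $P_x$ fixes the right-hand side of the first equation in (2.2). Thus (2.2) says that $y=x+N$ satisfies $P_x(A-\Lambda(x))y=0$ and $X^\top y=\mathbf 1$. Since $\ker P_x=\operatorname{range}X$, this is equivalent to

$$G_x\begin{bmatrix}y\\w\end{bmatrix}=\begin{bmatrix}0\\-\mathbf 1\end{bmatrix}\qquad\text{for some } w\in\mathbb R^m. \tag{3.1}$$

Hence the step exists and is unique whenever $G_x$ is nonsingular.

If $A-\Lambda(x)$ is nonsingular as well, block elimination in (3.1) gives

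$$\big[X^\top(A-\Lambda(x))^{-1}X\big]w=\mathbf 1,\qquad y=(A-\Lambda(x))^{-1}Xw.$$

This is the Rayleigh quotient form of the method [12, Algorithm 4]. It produces the same iterate as Algorithm 1, so it needs no separate analysis. Where $A-\Lambda(x)$ is singular, these formulas are undefined and the step is understood as (3.1).

### 3.2. Local convergence

For a solution $x^*$ of the MEP, write $B:=A-\Lambda(x^*)$, so that $Bx^*=0$. The following is [12, Theorem 3.3] with explicit constants.

**Theorem 3.1.** *Let $x^*\in\mathcal M$ solve the MEP, and suppose that $G_{x^*}$ is nonsingular. Put*

$$\alpha:=\|B\|,\qquad \gamma:=\|G_{x^*}^{-1}\|,\qquad C:=2\gamma(1+\alpha).$$

*For every $x^{(0)}\in\mathcal M$ with $C\|x^{(0)}-x^*\|<1$, Algorithm 1 generates a uniquely defined infinite sequence $\{x^{(k)}\}$ that converges to $x^*$ and satisfies*

$$\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^2,\qquad k=0,1,\dots.$$

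*Proof.* Let $x\in\mathcal M$, $e:=x-x^*$, and $\varepsilon:=\|e\|<1/C$. Put $\mu:=\lambda(x)-\lambda(x^*)$ and $D:=\Lambda(x)-\Lambda(x^*)$. By (2.1), $\mu=X^\top Bx=X^\top Be$, so $\|D\|\le\|\mu\|\le\alpha\varepsilon$. Therefore

$$\|G_x-G_{x^*}\|\le\|D\|+\max_i\|e_i\|\le(1+\alpha)\varepsilon<\frac1{2\gamma}.$$

It follows that $G_x$ is nonsingular and $\|G_x^{-1}\|\le2\gamma$.

Now substitute $(x^*,-\mu)$ for $(y,w)$ in the left-hand side of (3.1). Since $(A-\Lambda(x))x^*=-Dx^*$ and $X\mu=Dx$, we obtain

$$G_x\begin{bmatrix}x^*\\-\mu\end{bmatrix}=\begin{bmatrix}0\\-\mathbf 1\end{bmatrix}+\begin{bmatrix}De\\q\end{bmatrix},\qquad q_i:=1-x_i^\top x_i^*=\tfrac12\|e_i\|^2. \tag{3.2}$$

Subtracting (3.1) gives

$$\|y-x^*\|\le2\gamma\big(\|De\|+\|q\|\big)\le2\gamma\big(\alpha+\tfrac12\big)\varepsilon^2\le C\varepsilon^2.$$

Finally, $t_i:=\|y_i\|\ge x_i^\top y_i=1$, and $x_i^+$ and $x_i^*$ are unit vectors, so

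$$\|y_i-x_i^*\|^2=(t_i-1)^2+t_i\|x_i^+-x_i^*\|^2\ge\|x_i^+-x_i^*\|^2.$$

Thus $C\|x^+-x^*\|\le(C\varepsilon)^2<1$. By induction, every step is defined and $C\|x^{(k)}-x^*\|\le(C\|x^{(0)}-x^*\|)^{2^k}\to0$. $\square$

### 3.3. Global maximizers

Zhang [12, Theorem 3.4] verifies the hypothesis of Theorem 3.1 in two cases, using semidefiniteness results of Zhang, Liao, and Sun [13] and of Hanafi and ten Berge [5]. We prove the required facts directly. Case (a) uses the standard weighted graph Laplacian identity. Case (b) resembles the usual proof of the optimality conditions for the trust-region subproblem [7].

**Theorem 3.2.** *Let $x^*$ be a global maximizer of the MCP. Suppose that*

(a) *$A$ is entrywise nonnegative and irreducible, or*

(b) *$m=2$ and zero is a simple eigenvalue of $B=A-\Lambda(x^*)$.*

*Then $G_{x^*}$ is nonsingular, and so the conclusion of Theorem 3.1 holds.*

*Proof.* By the Lagrange multiplier rule, every maximizer solves the MEP. We claim that $B$ is negative semidefinite with kernel $\operatorname{span}\{x^*\}$.

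Assume the claim, and let $G_{x^*}[f^\top,h^\top]^\top=0$. Writing $X_*$ for the matrix $X$ at $x^*$, we have $Bf=X_*h$ and $X_*^\top f=0$. Hence $f^\top Bf=0$, and so $f=tx^*$ for some $t\in\mathbb R$. Then $t\mathbf 1=X_*^\top f=0$, which gives $f=0$ and $h=X_*^\top Bf=0$. It remains to prove the claim.

(a) Denote the entries of $A$ and $x^*$ by $a_{jk}$ and $\xi_j$. The vector $p=(|\xi_j|)_j$ lies in $\mathcal M$ and satisfies $r(p)\ge r(x^*)$, so it is also a maximizer and $Ap=\Lambda(p)p$. If $\xi_j=0$, this equation forces $\xi_k=0$ whenever $a_{jk}>0$. Irreducibility would then give $x^*=0$, so no $\xi_j$ vanishes. The equality $r(p)=r(x^*)$ now shows that $\xi_j\xi_k>0$ whenever $a_{jk}>0$. For any $v\in\mathbb R^n$ with entries $\nu_j$, expanding the square and using $Ax^*=\Lambda(x^*)x^*$ gives

$$\frac12\sum_{j,k}a_{jk}\xi_j\xi_k\Big(\frac{\nu_j}{\xi_j}-\frac{\nu_k}{\xi_k}\Big)^2=-v^\top Bv.$$

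The sum is nonnegative. By irreducibility, it vanishes only when $v$ is a multiple of $x^*$.

(b) For $z\in\mathcal M$, we have $z^\top Bz=r(z)-r(x^*)\le0$. By scaling, $z^\top Bz\le0$ whenever $\|z_1\|=\|z_2\|$. Let $v\in\mathbb R^n$ satisfy $v_1^\top x_1^*\ne v_2^\top x_2^*$. Then

$$\|v_1+tx_1^*\|^2-\|v_2+tx_2^*\|^2$$

is a nonconstant affine function of $t$, so it has a zero. At that zero, $v^\top Bv=(v+tx^*)^\top B(v+tx^*)\le0$. Such vectors $v$ are dense, so $B$ is negative semidefinite. Its kernel is $\operatorname{span}\{x^*\}$ by hypothesis. $\square$

### 3.4. Further discussion

The proof of Theorem 3.1 also applies to inexact steps. Suppose that $X^\top N=0$ and that $N$ satisfies the first equation of (2.2) only up to a residual

$$\rho:=P_x(A-\Lambda(x))P_xN+(A-\Lambda(x))x.$$

Then $\rho$ replaces the zero block on the right-hand side of (3.1). Under the hypotheses of Theorem 3.1, and for $\varepsilon=\|x-x^*\|<1/C$, the same subtraction gives

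$$\|x^+-x^*\|\le C\varepsilon^2+2\gamma\|\rho\|.$$

By (2.1), $(A-\Lambda(x))x=P_xBe$, which has norm at most $\alpha\varepsilon$. Therefore, for a fixed $\eta\ge0$, the inner stopping rule $\|\rho\|\le\eta\|(A-\Lambda(x))x\|^2$ preserves the conclusion of Theorem 3.1 with $C$ replaced by $C+2\gamma\eta\alpha^2$.

For $m=1$, the convergence is known to be cubic, whereas the experiments in [12] showed no sign of this in general. The next example shows that the exponent 2 cannot be improved, even in Theorem 3.2(b).

*Example 1.* Take $(n_1,n_2)=(2,1)$ and

$$A=\begin{bmatrix}0&1&2\\1&0&-1\\2&-1&0\end{bmatrix},\qquad x^*=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$

Then $B=A-2I$, and for $v=[a,b,c]^\top$,

$$-v^\top Bv=(a-c)^2+b^2+(a-b-c)^2.$$

Hence $x^*$ is a global maximizer satisfying condition (b). At $x=[\cos\theta,\sin\theta,1]^\top$, we have

$$r(x)=\varphi(\theta):=\sin2\theta+4\cos\theta-2\sin\theta.$$

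With $\tau=[-\sin\theta,\cos\theta,0]^\top$, one finds $\varphi'=2\tau^\top(A-\Lambda(x))x$ and $\varphi''=2\tau^\top(A-\Lambda(x))\tau$. Thus (2.2) gives $N=-(\varphi'/\varphi'')\tau$ for small $\theta$. Since $\varphi'=-4\theta-3\theta^2+O(\theta^3)$ and $\varphi''=-4-6\theta+O(\theta^2)$, the next iterate has angle

$$\theta^+=\theta-\arctan\frac{\varphi'(\theta)}{\varphi''(\theta)}=\frac34\theta^2+O(\theta^3).$$

The order of convergence is exactly two.

## 4. Concluding remarks

When $G_{x^*}$ is nonsingular, local quadratic convergence of the Riemannian Newton method for the MEP follows from the identity (3.2). The residual in that identity consists of the product of the multiplier error with the vector error, and the squared errors of the blocks. The only other facts needed are that a small perturbation of a nonsingular matrix is nonsingular, with a controlled inverse, and that normalizing a vector of length at least one moves it no farther from any unit vector. The analysis is local and does not address convergence from arbitrary starting points.
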